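# A short convergence proof for Vahidi's algorithm for set-valued mappings and equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Vahidi's strong convergence theorem for a viscosity extragradient algorithm in a real Hilbert space. The bifunction is monotone, Lipschitz-type continuous, and convex and subdifferentiable in its second variable. The finitely many set-valued mappings have compact values, satisfy condition (E), and are single-valued on the common solution set, which is assumed nonempty. Under the original parameter conditions, we show that at every late step the distance to the limit either ends up at most $\varepsilon$ or drops by a fixed multiple of the step size. The proof needs no preliminary bound on the orbit, no lemma on recursive inequalities, no weak continuity of the bifunction, and no proof that the solution set is closed and convex. It covers the original scheme whenever that scheme is defined, and a projected version that is always defined.

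*Keywords:* Equilibrium problem, extragradient method, viscosity approximation, set-valued mapping, condition (E).

*2020 MSC:* 47J25, 47H04, 47H09, 65K15.

## 1. Introduction

Throughout, $\mathcal H\ne\{0\}$ is a real Hilbert space and $C\subset\mathcal H$ is nonempty, closed and convex. A bifunction $f:C\times C\to\mathbb R$ that vanishes on the diagonal defines an equilibrium problem [7], whose solution set is
$$Sol(f,C)=\{x\in C: f(x,y)\ge0\ \text{ for all } y\in C\}.$$
The choice $f(x,y)=\langle Fx,y-x\rangle$ gives the solution set $VI(F,C)$ of the variational inequality for $F:C\to\mathcal H$.

We write $K(C)$ for the family of nonempty compact subsets of $C$, and
$$\mathfrak h(A,B)=\max\Big\{\sup_{x\in A}\operatorname{dist}(x,B),\ \sup_{y\in B}\operatorname{dist}(y,A)\Big\}$$
for the Hausdorff distance. The fixed point set of $T:C\to K(C)$ is $F(T)=\{x\in C:x\in Tx\}$. The following weakening of nonexpansiveness comes from [8], and its set-valued form from [1].

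**Definition 1.1.** A mapping $T:C\to K(C)$ satisfies *condition (E)* if there is $\mu>0$ such that
$$\mathfrak h(Tx,Ty)\le\mu\operatorname{dist}(x,Tx)+\|x-y\|\qquad(x,y\in C).$$

Takahashi and Takahashi [17] used viscosity approximation to find a solution of an equilibrium problem that is also a fixed point of a nonexpansive mapping. Anh [3, 4] and Wangkeeree and Preechasilp [19] treated Lipschitz-type bifunctions, for which the extragradient method [9, 13] is available. Vahidi [18, Theorem 3.1] proved strong convergence for finitely many set-valued mappings with condition (E), using the outer step of Marino and Xu [12]. That result is the subject of this paper.

The proof in [18] first bounds the orbit and derives a recursion for the squared error. It then treats monotone and nonmonotone error sequences separately, with the lemmas of Xu [20] and Maingé [11]. This pattern has been packaged into general results [5, 14]. The two cases can also be avoided by keeping the residual, divided by the step size, inside the error term of Xu's lemma. We know this device from work on split problems such as [21]. The closest argument we have found is Sulaver's [16, Lemmas 2.1 and 2.2], written for a resolvent scheme with more general parameters. It still proceeds through a bound on the orbit, a squared recursion and a scalar convergence lemma.

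Here these three stages are replaced by one claim about the unsquared error $r_n=\|x_n-x^\star\|$ and the step sizes $\theta_n$. For each $\varepsilon>0$ there is $\delta>0$ such that
$$r_{n+1}\le\max\{\varepsilon,\ r_n-\delta\theta_n\}\qquad\text{for all large }n.$$
Since $\sum\theta_n=\infty$, convergence follows at once. At an index where the claim fails, the single inequality (3.8) below shows both that $x_n$ is bounded and that the residual is small. We also construct $x^\star$ in the closed convex hull of the solution set. That $x^\star$ is a solution then comes out at the end, so the geometry of the solution set need not be studied.

Several ingredients are borrowed, and we reprove each of them. The extragradient estimate (3.4) is that of [13, 4]. Step 2 combines Minty's segment argument (see [7]) with the Opial-type argument of [10, 2]. The norm bound (2.3) is from [12]. The alternative "close to the solution, or descending" is classical for subgradient methods [15], and a related level-crossing argument appears in [6, Lemma 3.1]. Our contribution is the shorter route through these ingredients.

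## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. We use Banach's contraction principle, the weak sequential compactness of bounded closed convex sets, and the following elementary facts.

The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and
$$\langle v-P_Dv,\ q-P_Dv\rangle\le0\qquad(v\in\mathcal H,\ q\in D).\tag{2.1}$$
For $x,y\in\mathcal H$ and $t\in[0,1]$,
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{2.2}$$

A bounded self-adjoint operator $\mathcal A$ is *strongly positive* with coefficient $\overline\gamma>0$ if $\langle\mathcal Ax,x\rangle\ge\overline\gamma\|x\|^2$ for all $x$. In that case $\overline\gamma\le\|\mathcal A\|$ and
$$\|I-t\mathcal A\|\le1-t\overline\gamma\qquad(0<t\le\|\mathcal A\|^{-1}),\tag{2.3}$$
because $I-t\mathcal A$ is self-adjoint and its quadratic form takes values in $[0,1-t\overline\gamma]$ on the unit sphere.

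**Lemma 2.1.** *Let $\varphi:C\to\mathbb R$ be convex, let $x\in\mathcal H$, and let $v$ minimize $\Phi=\varphi+\|\cdot-x\|^2$ over $C$. Then $\Phi(v)+\|q-v\|^2\le\Phi(q)$ for all $q\in C$.*

*Proof.* For $0<t<1$, convexity and (2.2) give
$$\Phi(v)\le\Phi(tq+(1-t)v)\le t\Phi(q)+(1-t)\Phi(v)-t(1-t)\|q-v\|^2.$$
Subtract $\Phi(v)$, divide by $t$, and let $t\downarrow0$. ∎

## 3. Algorithm and its convergence analysis

The hypotheses on $f$, besides $f(x,x)=0$, are those of [18].

- **(A1)** *Lipschitz-type continuity.* There are $c_1,c_2>0$ such that, for all $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$
- **(A2)** *Monotonicity.* $f(x,y)+f(y,x)\le0$ for all $x,y\in C$.
- **(A3)** For each $x\in C$, the function $f(x,\cdot)$ is convex and has a subgradient at every point of $C$.

By (A3), the objective functions in (3.1) below are lower semicontinuous and strongly convex, so each has exactly one minimizer.

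**Theorem 3.1.** *Let $f$ satisfy (A1)–(A3), and let $T_1,\dots,T_m:C\to K(C)$ satisfy condition (E). Suppose that*
$$\Gamma=Sol(f,C)\cap\bigcap_{i=1}^mF(T_i)\neq\emptyset$$
*and that $T_ip=\{p\}$ for all $p\in\Gamma$ and all $i$. Let $h:C\to\mathcal H$ be a $k$-contraction, let $\mathcal A$ be a bounded self-adjoint strongly positive operator with coefficient $\overline\gamma$, and let $\gamma>0$ satisfy $\gamma k<\overline\gamma$. Starting from $x_0\in C$, define*
$$\begin{cases}
w_n=\operatorname{argmin}\{\lambda_nf(x_n,w)+\frac12\|w-x_n\|^2:w\in C\},\\
z_n=\operatorname{argmin}\{\lambda_nf(w_n,z)+\frac12\|z-x_n\|^2:z\in C\},\\
y_{n,i}=\alpha_{n,i}z_n+(1-\alpha_{n,i})u_{n,i}\qquad(1\le i\le m),\\
x_{n+1}=P_C\big(\theta_n\gamma h(x_n)+(I-\theta_n\mathcal A)y_{n,m}\big),
\end{cases}\tag{3.1}$$
*where $y_{n,0}=z_n$ and $u_{n,i}\in T_iy_{n,i-1}$ is arbitrary. Assume that*

*(i) $\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum_n\theta_n=\infty$;*

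*(ii) $\lambda_n\in[a,b]\subset(0,1/L)$, where $L=\max\{2c_1,2c_2\}$;*

*(iii) $\alpha_{n,i}\in[c,d]\subset(0,1)$ for all $n$ and $i$.*

*Then $\{x_n\}$ converges strongly to the unique $x^\star\in\Gamma$ such that*
$$\langle(\mathcal A-\gamma h)x^\star,\ x-x^\star\rangle\ge0\qquad(x\in\Gamma).\tag{3.2}$$

The scheme in [18] is (3.1) without $P_C$. It evaluates $f(x_n,\cdot)$ and $h(x_n)$, so it generates an infinite sequence only if every $x_n$ lies in $C$. In that case $P_C$ has no effect. Hence Theorem 3.1 contains [18, Theorem 3.1]. The further assumptions $\overline\gamma<1$ and $h(C)\subset C$ made there are not needed.

*Proof.* Let $D\subset C$ be the closed convex hull of $\Gamma$, and let $\mu$ be a constant in condition (E) that works for every $T_i$. Put $\sigma=\overline\gamma-\gamma k>0$, $y_n=y_{n,m}$, and
$$\rho_n=\|x_n-w_n\|^2+\|w_n-z_n\|^2+\sum_{i=1}^m\|z_n-u_{n,i}\|^2.$$
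The points $w_n,z_n,u_{n,i},y_{n,i}$ all lie in $C$, within distance $\sqrt{3\rho_n}$ of $x_n$.

**Step 1.** *With $\kappa=\min\{1-bL,\ c(1-d)^m\}>0$,*
$$\|y_n-q\|^2+\kappa\rho_n\le\|x_n-q\|^2\qquad(q\in D).\tag{3.3}$$

For $q\in C$, Lemma 2.1 gives
$$\begin{aligned}
2\lambda_nf(x_n,w_n)+\|w_n-x_n\|^2+\|z_n-w_n\|^2&\le2\lambda_nf(x_n,z_n)+\|z_n-x_n\|^2,\\
2\lambda_nf(w_n,z_n)+\|z_n-x_n\|^2+\|q-z_n\|^2&\le2\lambda_nf(w_n,q)+\|q-x_n\|^2.
\end{aligned}$$
Add these inequalities. Apply (A1) to the triple $(x_n,w_n,z_n)$ and (A2) to $f(w_n,q)$. This yields, for every $q\in C$,
$$\|z_n-q\|^2+\kappa\big(\|x_n-w_n\|^2+\|w_n-z_n\|^2\big)+2\lambda_nf(q,w_n)\le\|x_n-q\|^2.\tag{3.4}$$

Now let $q\in\Gamma$. Since $T_iq=\{q\}$, condition (E) gives
$$\|u_{n,i}-q\|\le\mathfrak h(T_iq,T_iy_{n,i-1})\le\|y_{n,i-1}-q\|.$$
By (2.2), the numbers $\Delta_i=\|z_n-q\|^2-\|y_{n,i}-q\|^2$ therefore satisfy
$$\Delta_0=0,\qquad\Delta_i\ge(1-\alpha_{n,i})\big(\Delta_{i-1}+\alpha_{n,i}\|z_n-u_{n,i}\|^2\big).$$
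By (iii) and induction, $\Delta_m\ge c(1-d)^m\sum_i\|z_n-u_{n,i}\|^2$. Together with (3.4) and $f(q,w_n)\ge0$, this proves (3.3) for $q\in\Gamma$. The function $q\mapsto\|y_n-q\|^2-\|x_n-q\|^2$ is continuous and affine, so (3.3) extends to $D$.

**Step 2.** *If $\rho_n\to0$ and $x_n\rightharpoonup\bar x$ along a subsequence, then $\bar x\in\Gamma$.*

All limits in this step are taken along that subsequence, which is bounded. Note that $\bar x\in C$ and $w_n\rightharpoonup\bar x$. Let $q\in C$. The subgradient inequality for $f(q,\cdot)$ at $\bar x$, followed by (3.4) and $\lambda_n\ge a$, gives
$$f(q,\bar x)\le\liminf f(q,w_n)\le\liminf\frac{\|x_n-q\|^2-\|z_n-q\|^2}{2\lambda_n}=0.$$
In particular, $f(q_t,\bar x)\le0$ for $q_t=\bar x+t(q-\bar x)$ and $0<t<1$. Apply (A1) to the triple $(\bar x,q_t,\bar x)$ and use the convexity of $f(\bar x,\cdot)$:
$$0\le f(\bar x,q_t)+f(q_t,\bar x)+(c_1+c_2)\|q_t-\bar x\|^2\le tf(\bar x,q)+(c_1+c_2)t^2\|q-\bar x\|^2.$$
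Dividing by $t$ and letting $t\downarrow0$ gives $f(\bar x,q)\ge0$. Thus $\bar x\in Sol(f,C)$.

Next fix $i$, and let $v_n$ be a point of the compact set $T_i\bar x$ nearest to $u_{n,i}$. By condition (E),
$$\|u_{n,i}-v_n\|\le\mathfrak h(T_iy_{n,i-1},T_i\bar x)\le\mu\|y_{n,i-1}-u_{n,i}\|+\|y_{n,i-1}-\bar x\|=\|x_n-\bar x\|+o(1).$$
Along a further subsequence, $v_n\to v\in T_i\bar x$, and so $\|x_n-v\|\le\|x_n-\bar x\|+o(1)$. Hence
$$\|\bar x-v\|^2=\|x_n-v\|^2-\|x_n-\bar x\|^2-2\langle x_n-\bar x,\bar x-v\rangle\le o(1).$$
Therefore $\bar x=v\in T_i\bar x$.

**Step 3.** *Choice of $x^\star$.*

Let $t=\|\mathcal A\|^{-1}$. By (2.3), the map $x\mapsto P_D\big((I-t\mathcal A)x+t\gamma h(x)\big)$ is a contraction of $D$ with constant $1-t\sigma$. Let $x^\star\in D$ be its fixed point, and put $\xi=\gamma h(x^\star)-\mathcal Ax^\star$. Then $x^\star=P_D(x^\star+t\xi)$, so (2.1) gives
$$\langle\xi,\ q-x^\star\rangle\le0\qquad(q\in D).\tag{3.5}$$
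Write $r_n=\|x_n-x^\star\|$ and $s_n=\|y_n-x^\star\|$. By (3.3),
$$s_n\le r_n\qquad\text{and}\qquad\kappa\rho_n\le r_n^2-s_n^2.\tag{3.6}$$

**Step 4.** *Let $\varepsilon>0$ and $\delta=\sigma\varepsilon/2$. Then*
$$r_{n+1}\le\max\{\varepsilon,\ r_n-\delta\theta_n\}\qquad\text{for all large }n.\tag{3.7}$$

Suppose that the inequality fails on an infinite set $J$ of indices. We may assume $\theta_n\|\mathcal A\|\le\frac12$ on $J$. For $n\in J$ we have $r_{n+1}>\varepsilon$, so the unit vector $e_n=(x_{n+1}-x^\star)/r_{n+1}$ is defined. Apply (2.1) to the last line of (3.1) with $q=x^\star$, and then use (2.3):
$$\begin{aligned}
r_{n+1}&\le\big\langle\theta_n\gamma h(x_n)+(I-\theta_n\mathcal A)y_n-x^\star,\ e_n\big\rangle\\
&=\big\langle(I-\theta_n\mathcal A)(y_n-x^\star)+\theta_n\gamma\big(h(x_n)-h(x^\star)\big)+\theta_n\xi,\ e_n\big\rangle\\
&\le(1-\theta_n\overline\gamma)s_n+\theta_n\gamma k\,r_n+\theta_n\langle\xi,e_n\rangle\\
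&\le r_n-\sigma\theta_nr_n-\tfrac12(r_n-s_n)+\theta_n\langle\xi,e_n\rangle.
\end{aligned}$$
Since $r_{n+1}>r_n-\delta\theta_n$ on $J$, we obtain
$$\sigma r_n+\frac{r_n-s_n}{2\theta_n}<\delta+\langle\xi,e_n\rangle\qquad(n\in J).\tag{3.8}$$

Both terms on the left are nonnegative, and the right side is at most $\delta+\|\xi\|$. So, along $J$, the sequence $x_n$ is bounded and $r_n-s_n\to0$. By (3.6), $\rho_n\to0$ along $J$, and therefore
$$\|x_{n+1}-x_n\|\le\theta_n\|\gamma h(x_n)-\mathcal Ay_n\|+\|y_n-x_n\|\to0.$$
After shrinking $J$, we may assume that $x_n$ and $x_{n+1}$ converge weakly along $J$ to a point $\bar x$. By Step 2, $\bar x\in\Gamma$. By (3.5),
$$\langle\xi,x_{n+1}-x^\star\rangle\to\langle\xi,\bar x-x^\star\rangle\le0.$$
Because $r_{n+1}>\varepsilon$ on $J$, it follows that $\limsup_{n\in J}\langle\xi,e_n\rangle\le0$ and $\liminf_{n\in J}r_n\ge\varepsilon$. Now (3.8) gives $\sigma\varepsilon\le\delta=\sigma\varepsilon/2$, a contradiction.

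**Step 5.** *Conclusion.*

If (3.7) holds for $n\ge N$, then by induction
$$r_n\le\max\Big\{\varepsilon,\ r_N-\delta\sum_{j=N}^{n-1}\theta_j\Big\}\qquad(n\ge N).$$
By (i), the right side equals $\varepsilon$ for large $n$. Since $\varepsilon$ was arbitrary, $x_n\to x^\star$. Then $\rho_n\to0$ by (3.6), so $x^\star\in\Gamma$ by Step 2, and (3.5) gives (3.2).

Finally, if $p\in\Gamma$ also solves (3.2), adding the two variational inequalities gives
$$\sigma\|p-x^\star\|^2\le\langle(\mathcal A-\gamma h)p-(\mathcal A-\gamma h)x^\star,\ p-x^\star\rangle\le0.$$
Thus $p=x^\star$. ∎

The two variants in [18, Theorem 3.2 and Corollary 3.3] follow directly. For $T:C\to K(C)$, put $P_T(x)=\{y\in Tx:\|x-y\|=\operatorname{dist}(x,Tx)\}$.

**Corollary 3.2.** *In Theorem 3.1, the hypothesis $T_ip=\{p\}$ can be omitted in either of the following cases, all other hypotheses being kept.*

*(a) Condition (E) is imposed on $P_{T_i}$ in place of $T_i$, and $u_{n,i}\in P_{T_i}(y_{n,i-1})$.*

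*(b) Every $T_i$ is single-valued.*

*Proof.* In case (a), $P_{T_i}$ has nonempty compact values, has the same fixed points as $T_i$, and satisfies $P_{T_i}(p)=\{p\}$ at each of them. So Theorem 3.1 applies to the mappings $P_{T_i}$. In case (b), the hypothesis holds automatically. ∎

## 4. Application

For variational inequalities, the two minimizations in (3.1) become projections.

**Theorem 4.1.** *Let $F:C\to\mathcal H$ be monotone and $L$-Lipschitz with $L>0$. Let $T_1,\dots,T_m:C\to K(C)$ satisfy condition (E). Suppose that $\Gamma=VI(F,C)\cap\bigcap_iF(T_i)$ is nonempty and that $T_ip=\{p\}$ for all $p\in\Gamma$ and all $i$. Take $h,\mathcal A,\gamma$ as in Theorem 3.1, assume (i)–(iii) with this $L$, and replace the first two lines of (3.1) by*
$$w_n=P_C(x_n-\lambda_nFx_n),\qquad z_n=P_C(x_n-\lambda_nFw_n).$$
*Then $\{x_n\}$ converges strongly to the unique solution $x^\star\in\Gamma$ of (3.2).*

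*Proof.* The bifunction $f(x,y)=\langle Fx,y-x\rangle$ satisfies (A2) and (A3). It satisfies (A1) with $c_1=c_2=L/2$, because
$$f(x,z)-f(x,y)-f(y,z)=\langle Fx-Fy,z-y\rangle\le\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$
Completing the square identifies the minimizers in (3.1) with the two projections. Now apply Theorem 3.1. ∎

**Remark 4.2.** The corresponding application, [18, Theorem 4.1], is stated for closed bounded values, although it is deduced there from the compact-valued main theorem. Step 2 uses compactness, and we make no claim for noncompact values.

**Remark 4.3.** The proof above also settles three points in the proof of [18, Theorem 3.1].

1. The unprojected iterates can leave $C$. Take $C=[1,2]\subset\mathbb R$, $f=0$, $T_ix=\{x\}$, $h\equiv1$, $\mathcal A=\frac12I$, $\gamma=\frac14$ and $x_0=1$. Then $x_1=1-\theta_0/4\notin C$. This is why (3.1) contains $P_C$.
2. The argument in [18] appeals to continuity of $f$ along weakly convergent sequences, which is not among the hypotheses. Step 2 uses only (A1)–(A3).
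3. The map $P_\Gamma(I-\mathcal A+\gamma h)$ used in [18] need not be a contraction when $\|\mathcal A\|$ is large. The factor $t$ in Step 3 removes this difficulty.
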